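\documentclass[12pt]{article}
\usepackage{geometry}
\usepackage{cite}
\usepackage{amsmath}
\usepackage{amssymb}
\usepackage{amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\sat}{\operatorname{sat}}

\title{\large Global Output-Feedback Stabilization of a Nonlinear Crystallization Model \\ with Monotone Kinetics and Bounded Feed}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
We study the nonlinear population balance model of a continuous crystallizer with fines dissolution and classified product removal. The kinetics are assumed to be monotone and to vanish below saturation. The feed concentration is confined to an interval that contains an undersaturated value and exceeds the steady-state feed by an arbitrarily small amount. We construct a first-order controller that measures only the solute concentration and makes the steady state globally exponentially stable in $L^2$, with any prescribed asymptotic rate. Its relay version reaches the steady state in finite time. This time is minimal up to an additive constant independent of the initial state. If the feed cannot exceed its steady-state value, arbitrary decay rates are impossible even locally.
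\end{abstract}

\section{Introduction}

Crystallization is one of the processes of chemical engineering that lead to control problems for hyperbolic equations. A continuous crystallizer is modeled by a transport equation for the crystal size distribution, coupled through integral terms with a mass balance for the solute. Its steady states can be unstable, which results in sustained oscillations~\cite{VR2001}. Existence and uniqueness for models of this type are studied in~\cite{RNEB2016}.

Frequency-domain methods give controllers that measure the solute concentration and act on the feed~\cite{VR2001,AN2018,K2020}. They are based on the transfer function of the linearized plant, so their guarantees for the nonlinear model are at most local.

Nonlinear controllers that respect input constraints have been designed from finite-dimensional reductions of the population balance~\cite{ECC2001}. The discrepancy-based method~\cite{PK2014} avoids such a reduction and addresses stability with respect to an integral measure. For the related age-structured chemostat, global stabilization with a positive input is obtained in~\cite{KLKC2025} for a three-dimensional system, to which the model reduces for special kernels.

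The work closest to ours is that of Zuyev and Benner~\cite{ZB2021}. Their main result, Theorem~1 of~\cite{ZB2021}, gives exponential stability in a weighted $L^2$-space for the linearization of the crystallizer at a steady state. The feedback uses the whole size distribution and its boundary trace, and its amplitude is not constrained. We are not aware of a global stabilization theorem for the nonlinear model, even with full state feedback.

The purpose of this paper is to prove such a theorem with a bounded feed and with the concentration as the only measurement. We need structural assumptions that the linear result does not, namely (A1)--(A3) below. In particular, the kinetics are monotone and vanish below saturation, and the classification functions have their physical signs. We also need the feed range to contain an undersaturated value and a value above the steady-state feed. No smallness condition is imposed on the kinetics or on the initial state. Theorem~\ref{thm1} then gives global exponential stability with an arbitrary asymptotic rate, and finite-time stability for a relay law. Theorem~\ref{thm2} shows that the condition on the upper feed bound is necessary for these conclusions, and that the settling time is optimal up to an additive constant.

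Several ingredients are known. Moving slowly along a branch of steady states is the idea of quasi-static deformation~\cite{CT2004}, and modifying a set point to cope with constraints is the idea of reference governors~\cite{GDK2017}. Our local estimate combines high-gain feedback for minimum-phase systems~\cite{LO1987} with weighted $L^2$-functionals as in~\cite{BC2016,ZB2021}. The obstruction for one-sided inputs is a nonlinear version of Brammer's real-eigenvalue argument~\cite{B1972}. The main new step is the proof that every closed-loop trajectory is captured by the branch of steady states, within a time that depends only on the initial number of crystals.

\section{Continuous Crystallization Model}

We work with the model of~\cite{VR2001} in the form given in~\cite{ZB2021}:
\begin{equation}\label{PB}
n_t+G(x,c)n_x=v\psi(x)n,\quad x\in[0,\ell],\qquad n(0,t)=\beta(c),
\end{equation}
\begin{equation}\label{MB}
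\dot c=(\rho_0-c)\Bigl(v+\frac{\dot\varepsilon}{\varepsilon}\Bigr)+\frac{v}{\varepsilon}\bigl(u-\rho_0-P(n)\bigr),
\end{equation}
where
$$
\varepsilon=1-\mu(n),\qquad \mu(n)=k_v\int_0^\ell x^3n\,dx,\qquad P(n)=\rho_0k_v\int_0^\ell\phi\, n\,dx .
$$
The unknowns are the size distribution $n(x,t)$ and the solute concentration $c(t)$. The control $u$ is the feed concentration, and $v,\rho_0,k_v$ are positive constants. The growth rate is $G$ and the nucleation rate is $B(c)=G(0,c)\beta(c)$. We write $\|\cdot\|_i$ for the norm of $L^i(0,\ell)$. The set of physically meaningful states is
$$
\mathcal X=\{(n,c)\in L^2(0,\ell)\times\mathbb R:\ n\ge0,\ \mu(n)<1,\ 0\le c<\rho_0\}.
$$

Let $c_s$ be the saturation concentration and $\bar c$ the target concentration, with $0<c_s<\bar c<\rho_0$. Unless stated otherwise, we assume the following.
\begin{itemize}
\item[(A1)] $G$, $G_x$ and $\beta\ge0$ are continuous for $x\in[0,\ell]$, $c\in[0,\rho_0]$, and $|G_x|\le\Lambda G$ for some $\Lambda>0$. For $c\le c_s$ we have $G=0$. For $c>c_s$ we have $G>0$, and $G$ and $\beta$ are of class $C^1$.
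\item[(A2)] $\psi$ and $\phi$ are piecewise continuous, $\psi\le-1$, $\;0\le\phi(x)\le-(1+\psi(x))x^3$, and $\psi(x)=\psi(0)+O(x)$ as $x\to0$.
\item[(A3)] $G(x,\cdot)$ and $\beta$ are nondecreasing on $[c_s,\bar c]$, and the steady-state feed $\bar u$ defined in~\eqref{S} is less than the crystal density $\rho_0$.
\end{itemize}
The conditions on $G$ and $\beta$ hold for the power laws $G=k_g(x)(c-c_s)_+^{p_1}$ and $B=k_b(c-c_s)_+^{p_2}$ with $p_2\ge p_1>0$, $k_b>0$ and $0<k_g\in C^1$. Condition (A2) holds for $\psi=-h_f-h_p$ and $\phi=(h_p-1)x^3$, where the step functions $h_f\ge0$ and $h_p\ge1$ describe fines dissolution and product removal. This is the structure used in~\cite{VR2001}. The papers~\cite{VR2001,ZB2021} concern the regime $G>0$. A global statement must also cover undersaturated states, and (A1) does so by continuing the rates by zero.

For $r\in(c_s,\rho_0)$, the stationary distribution at concentration $r$ and the target steady state are given by
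\begin{equation}\label{S}
\begin{aligned}
&n_r(x)=\beta(r)\exp\Bigl\{v\int_0^x\frac{\psi(x')\,dx'}{G(x',r)}\Bigr\},\\
&\bar n=n_{\bar c},\qquad \bar u=\bar c+(\rho_0-\bar c)\mu(\bar n)+P(\bar n).
\end{aligned}
\end{equation}
A bar always denotes the value at $(\bar n,\bar c)$. We put $g=G(\cdot,\bar c)$, so that $g\bar n'=v\psi\bar n$. In terms of the total mass of solute per unit volume,
$$
M=c+(\rho_0-c)\mu=\rho_0-\varepsilon(\rho_0-c),
$$
equation~\eqref{MB} reads
\begin{equation}\label{M}
\dot M=v\bigl(u-M-P(n)\bigr).
\end{equation}

We solve~\eqref{PB} along characteristics. Extend $G$ and $\beta$ continuously and constantly in $c$ outside $[0,\rho_0]$. For $x>\ell$ put $G=G(\ell,c)+G_x(\ell,c)\sin(2\Lambda(x-\ell))/(2\Lambda)$, and extend $\psi$, $\phi$ and all test functions by zero. Given a continuous function $c(t)$, let $X(t;\xi)$ solve $\dot X=G(X,c(t))$, $X(t')=x'$, where $\xi=(t',x')$. Along a characteristic, $n$ is defined as its starting value, $n_0(x')$ or $\beta(c(t'))$, times $\exp\{v\int_{t'}^t\psi(X)\,d\tau\}$. Since $\partial X/\partial x'=\exp\int_{t'}^tG_x\,d\tau$ and $\partial X/\partial t'=-G(x',c(t'))\,\partial X/\partial x'$, a change of variables gives
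\begin{equation}\label{rep}
\int_0^\ell q\,n(\cdot,t)\,dx=\int q(X(t;\xi))\exp\Bigl\{\int_{t'}^t(G_x+v\psi)\,d\tau\Bigr\}d\pi_t(\xi)
\end{equation}
for bounded Borel functions $q$. Here $\pi_t$ is the measure equal to $n_0(x')dx'$ on $\{0\}\times[0,\ell]$ and to $B(c(t'))dt'$ on $[0,t]\times\{0\}$. Its image under $X(t;\cdot)$ has a density, which is bounded on bounded time intervals if $n_0$ is bounded.

For $q$ Lipschitz on $[0,\ell]$, differentiate~\eqref{rep} and apply the same change of variables to the characteristics that cross $x=\ell$. This gives the usual balance for the absolutely continuous function $\int qn\,dx$:
\begin{equation}\label{weak}
\frac{d}{dt}\int_0^\ell qn\,dx=q(0)B(c)-q(\ell)j+\int_0^\ell\bigl((Gq)_x+v\psi q\bigr)n\,dx,
\end{equation}
where $j=G(\ell,c)n(\ell,t)$ is locally integrable. Only $n_0\in L^1$ is needed here. Hence~\eqref{weak} also applies to $n^2$, with $2\psi$ and $\beta^2$ in place of $\psi$ and $\beta$. The two identities show that $n(\cdot,t)$ is weakly continuous in $L^2$ and has a continuous norm, so it is continuous in $L^2$.

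A \emph{solution} with a locally integrable control $u$ is a pair $(n,c)$ such that $c$ is locally absolutely continuous, $n$ is given by the characteristics, $\varepsilon>0$, and~\eqref{M} holds. All differential relations are understood almost everywhere. Taking $q=k_vx^3$ in~\eqref{weak}, we can write~\eqref{M} as
\begin{equation}\label{U}
\varepsilon\dot c=v\bigl(u-U(c,n)\bigr),\qquad U(c,n)=c+\int_0^\ell\theta(x,c)n\,dx-\frac{k_v\ell^3}{v}(\rho_0-c)j,
\end{equation}
where
$$
\theta(x,c)=k_v(\rho_0-c)\bigl(v^{-1}(x^3G)_x+(1+\psi)x^3\bigr)+k_v\rho_0\phi .
$$
Thus $U$ is the feed that would keep $c$ constant. At a stationary distribution we have $U(r,n_r)=r+(\rho_0-r)\mu(n_r)+P(n_r)$. By (A2) and (A3), $\mu(\bar n)<1$ and $n_r\le\bar n$ for $r\le\bar c$. Therefore
\begin{equation}\label{branch}
r\le U(r,n_r)\le\bar u,\qquad c_s<r\le\bar c.
\end{equation}

We split $n=n^o+n^b$ into the original crystals $n^o$, which have zero boundary data, and the newborn crystals $n^b$, which have zero initial data. The weight $q=e^{-\Lambda x}$ satisfies $(Gq)_x\le0$. Applying~\eqref{weak} with this weight to $n^o$, $(n^o)^2$ and $n^b$, and using $\psi\le-1$, we obtain
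\begin{equation}\label{old}
\|n^o(t)\|_i\le Ce^{-vt}\|n_0\|_i\quad(i=1,2),\qquad \int_t^\infty j^o\,d\tau\le Ce^{-vt}\|n_0\|_1,
\end{equation}
\begin{equation}\label{new}
\|n^b(t)\|_1\le C\int_0^te^{-v(t-\tau)}B(c(\tau))\,d\tau,\qquad 0\le n^b\le\max\beta .
\end{equation}
The last bound is read off the characteristics. Unless stated otherwise, constants denoted by $C$ do not depend on the solution, nor on the gain $K$ introduced below.

The time scale of the problem is set by the initial number of crystals:
\begin{equation}\label{tstar}
t_*=\frac1\nu\ln\bigl(1+\|n_0\|_1\bigr),\qquad \nu=v|\psi(0)|\ge v .
\end{equation}

\begin{lemma}\label{number}
For every control and every solution starting in $\mathcal X$,
$$
C^{-1}e^{-\nu(t-t_*)}\le1+\|n(t)\|_1\le C\bigl(1+e^{-\nu(t-t_*)}\bigr).
$$
\end{lemma}

\begin{proof}
Let $Q_\pm=\int q_\pm n\,dx$, where $q_+=e^{-\Lambda x}$ and $q_-=e^{\Lambda x}\min\{1,2-2x/\ell\}$. Since $\mu<1$, we have $\int_{\ell/2}^\ell n\,dx\le C$. Hence both $1+Q_+$ and $1+Q_-$ are comparable to $1+\|n\|_1$. H\"older's inequality and $\mu<1$ also give $\int xn\,dx\le C\|n\|_1^{2/3}$.

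We have $(Gq_+)_x\le0$, $\;(Gq_-)_x\ge-Cx$, $\;q_-(\ell)=0$, and $|v\psi+\nu|\le Cx$. So~\eqref{weak} yields
$$
\dot Q_+\le-\nu Q_++C(1+Q_+)^{2/3},\qquad \dot Q_-\ge-\nu Q_--C(1+Q_-)^{2/3}.
$$
The functions $R_\pm=(1+Q_\pm)^{1/3}\ge1$ therefore satisfy $\dot R_+\le-\nu R_+/3+C$ and $\dot R_-\ge-\nu R_-/3-C$. It follows that $R_+(t)\le e^{-\nu t/3}R_+(0)+C$ and $e^{-\nu t/3}R_-(0)\le CR_-(t)$. Cubing these inequalities proves the lemma.
\end{proof}

\section{Control Design}

Fix the feed bounds $u_\pm$ and a number $r_*$ such that
\begin{equation}\label{bounds}
0\le u_-<r_*<c_s,\qquad \bar u<u_+<\rho_0 .
\end{equation}
The inequality $u_+<\rho_0$ is no restriction, since a controller need not use the whole available range. Denote by $\sat_J$ the projection of $\mathbb R$ onto an interval $J$. The controller has one state, a moving set point $r(t)$ with $r(0)\in[r_*,\bar c]$:
\begin{equation}\label{ctrl}
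\begin{aligned}
u&=\sat_{[u_-,u_+]}\bigl(\bar u-K(c-r)\bigr),\\
\dot r&=a-(r-r_*)|c-r|,\qquad a=\sat_{[0,\delta]}\bigl(K(\bar c-r)\bigr).
\end{aligned}
\end{equation}
The parameters are $\delta>0$ and $K\in(0,\infty]$. For finite $K$, the law~\eqref{ctrl} is Lipschitz on bounded sets. For $K=\infty$ it is the relay
$$
u=\begin{cases}u_+,&c<r,\\ u_-,&c>r,\end{cases}\qquad\qquad a=\begin{cases}\delta,&r<\bar c,\\ 0,&r>\bar c,\end{cases}
$$
with arbitrary measurable values $u\in[u_-,u_+]$ when $c=r$ and $a\in[0,\delta]$ when $r=\bar c$.

While tracking fails, the set point is pulled below saturation, where the crystals are washed out. Once tracking succeeds, the set point rises slowly to $\bar c$. We use the notation
$$
y=c-r,\qquad z=\bar c-r,\qquad s=c-\bar c=y-z,\qquad w=n-\bar n,
$$
$$
m=\tfrac12\min\{u_+-\bar u,\ r_*-u_-\},\qquad \varepsilon_*=(1-e^{-v})(\rho_0-u_+)/\rho_0 .
$$

\begin{lemma}\label{wp}
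For all $\delta>0$, $K\in(0,\infty]$ and initial data in $\mathcal X\times[r_*,\bar c]$, the system~\eqref{PB}, \eqref{MB}, \eqref{ctrl} has a solution on $[0,\infty)$. Every solution stays in $\mathcal X\times[r_*,\bar c]$ and satisfies $\varepsilon\ge\varepsilon_*$ for $t\ge1$. If $M(0)\le u_+$, then $\varepsilon\ge\varepsilon_*$ for all $t\ge0$.

The solution is unique if, in addition, $G,G_x,\beta$ are Lipschitz, $\psi,\phi$ have bounded variation, and $n_0$ is bounded.
\end{lemma}

\begin{proof}
\emph{Invariance.} We have $\dot r\ge0$ for $r<r_*$ and $\dot r\le0$ for $r>\bar c$. If $c<0$, then $G=0$ and $\theta\le0$ by (A2), so $\dot c>0$ by~\eqref{U}. Hence $r\in[r_*,\bar c]$ and $c\ge0$. Since $P\ge0$, equation~\eqref{M} gives
\begin{equation}\label{eps}
\rho_0\varepsilon\ge\varepsilon(\rho_0-c)=\rho_0-M\ge e^{-vt}(\rho_0-M(0))+(1-e^{-vt})(\rho_0-u_+)>0 .
\end{equation}
This proves $c<\rho_0$ and both bounds on $\varepsilon$.

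\emph{Existence.} For $h>0$, replace $(c,r)(t)$ by $(c,r)(t-h)$ in~\eqref{PB} and in the right-hand sides of~\eqref{ctrl}. Use a constant history and fixed values at the switching points. Keep~\eqref{M}, and recover $c=(M-\rho_0\mu)/(1-\mu)$. This system is solved in steps of length $h$.

The identity~\eqref{weak} for $n^2$ bounds $j$ in $L^2$ on bounded time intervals. Hence $\mu$ is $\frac12$-H\"older continuous, uniformly in $h$. There is thus an interval on which $\varepsilon\ge\varepsilon(0)/2$ and $M,r,c$ are uniformly bounded and equicontinuous. Its length depends only on an upper bound for $\|n_0\|_2$ and a lower bound for $\varepsilon(0)$. Along a sequence $h\to0$, the functions $M,r,c$ converge uniformly and $u,a$ converge weakly-$*$. The limits satisfy~\eqref{ctrl}, because the laws for $u$ and $a$ have closed graphs and convex values.

The characteristics converge as well. For the limit flow, the image of each $\pi_\tau$ gives no mass to the finitely many jump points of $\psi$, $\phi$ and $x^3\mathbf 1_{[0,\ell]}$. By dominated convergence in~\eqref{rep}, $\mu$ and $P$ converge to their values for the limit $c$. We have obtained a local solution. By~\eqref{old}, \eqref{new} and~\eqref{eps}, the construction can be repeated with a fixed step.

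\emph{Uniqueness.} Take two solutions with the same data on a bounded interval, and let $I(t)=\int_0^t(|c_1-c_2|+|r_1-r_2|)\,d\tau$. In this part, $C$ may depend on the data and on the interval. Gr\"onwall's inequality gives $|X_1-X_2|\le CI$.

If $q$ has bounded variation, its oscillation over $[x-h,x+h]$ has integral in $x$ at most $2h\operatorname{Var}q$. Apply this in~\eqref{rep} to $q$ and to $\psi$. Since the images of $\pi_\tau$ have bounded densities and $G_x$, $B$ are Lipschitz, we get
$$
|\mu_1-\mu_2|+|P_1-P_2|\le CI .
$$
Since $a$ is nonincreasing in $r$, we also have $|r_1-r_2|\le CI$. Consequently
$$
M_1-M_2=\varepsilon_1(c_1-c_2)+(\rho_0-c_2)(\mu_1-\mu_2)=\varepsilon_1(y_1-y_2)+O(I).
$$
Fix $t$. At any earlier time when $|M_1-M_2|>CI(t)$, the difference $y_1-y_2$ is nonzero and has the sign of $M_1-M_2$. Since $u$ is nonincreasing in $y$, equation~\eqref{M} gives $\frac{d}{d\tau}|M_1-M_2|\le CI(t)$ at such times. Hence $|M_1-M_2|(t)\le CI(t)$. Thus $\dot I\le CI$, and $I=0$.
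\end{proof}

The results below hold for every solution, so the additional hypotheses for uniqueness will not be used. Near the steady state we employ the functional
\begin{equation}\label{V}
V=W+y^2+\gamma z^2,\qquad W=\int_0^\ell e^{-\lambda x}w^2dx,\qquad\gamma=4/v .
\end{equation}
Put $\sigma_0=\frac14\min\{\bar c-c_s,\rho_0-\bar c\}$, and let $g_0>0$ be the minimum of $G$ for $x\in[0,\ell]$, $|c-\bar c|\le2\sigma_0$.

\begin{lemma}\label{local}
Let $0<\delta\le vm$ and $\omega>0$. There exist $\lambda>0$, $\sigma\in(0,\sigma_0]$ and $K_1<\infty$ such that, for all $K\in[K_1,\infty]$, the closed-loop solutions satisfy $\dot V\le-2\omega V$ whenever $|y|\le\sigma$, $z\le\sigma$ and $\varepsilon\ge\varepsilon_*$.
\end{lemma}

\begin{proof}
Combine~\eqref{weak} for $n^2$ and $q=e^{-\lambda x}$ with~\eqref{weak} for $n$ and $q=e^{-\lambda x}\bar n$. This gives
$$
\begin{aligned}
\dot W={}&G(0,c)\bigl(\beta(c)-\beta(\bar c)\bigr)^2-e^{-\lambda\ell}G(\ell,c)w^2(\ell,t)\\
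&+\int_0^\ell e^{-\lambda x}\bigl\{(G_x-\lambda G+2v\psi)w^2-2(G-g)\bar n'w\bigr\}dx .
\end{aligned}
$$
For $|s|\le2\sigma_0$ we have $G\ge g_0$, and $G,\beta$ are Lipschitz in $c$. So we can fix $\lambda$ such that
\begin{equation}\label{Wdot}
\dot W\le-(2\omega+1)W-e^{-\lambda\ell}g_0w^2(\ell,t)+Cs^2 .
\end{equation}
Integration by parts shows that
$$
U(c,\bar n)=c+P(\bar n)+k_v(\rho_0-c)\int_0^\ell\bigl((1+\psi)\bar n-v^{-1}G\bar n'\bigr)x^3dx .
$$
This function is Lipschitz for $|s|\le2\sigma_0$ and equals $\bar u$ at $c=\bar c$. Hence $|U(c,n)-\bar u|\le C(|s|+\|w\|_2+|w(\ell,t)|)$. Since $y(u-\bar u)\le0$ and $\varepsilon_*\le\varepsilon\le1$, equations~\eqref{U} and~\eqref{ctrl} give
$$
\frac d{dt}(y^2+\gamma z^2)\le-2v|y||u-\bar u|-2\gamma za+2|y|a+C|y|\bigl(|y|+z+\|w\|_2+|w(\ell,t)|\bigr).
$$

We claim that $2|y|a\le v|y||u-\bar u|+\gamma za$. This is clear if $2|y|\le\gamma z$. Otherwise $z<v|y|/2$, and then
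$$
a\le\tfrac v2\min\{2m,K|y|\}\le\tfrac v2|u-\bar u|,
$$
which proves the claim. Moreover, $|u-\bar u|\ge k|y|$ and $a\ge kz$, where $k=\min\{K,2m/\sigma,\delta/\sigma\}$. Adding~\eqref{Wdot} and using Young's inequality, we arrive at
$$
\dot V\le-2\omega W+\bigl(C-k\min\{v,1\}\bigr)(y^2+\gamma z^2),
$$
with $C$ independent of $\sigma$ and $K$. It remains to take $\sigma$ small and $K_1$ large.
\end{proof}

\begin{remark}\label{rem}
The same computation applies to the static law $u=\sat_{[u_-,u_+]}(\bar u-Ks)$, with $z=a=0$ and $y=s$. It then needs only the hypotheses of~\cite{ZB2021}: $G>0$ and $G,B\in C^1$ near $c=\bar c$, piecewise continuous $\psi,\phi$, and $\bar\varepsilon>0$. One takes $2m=\min|u_\pm-\bar u|$, $\varepsilon_*=\bar\varepsilon/2$ and a small $\sigma_0$. Small sublevel sets of $V$ are then invariant. So, for any $u_-<\bar u<u_+$ and without (A1)--(A3), this law with large $K$ stabilizes the nonlinear model locally in $L^2$ at any prescribed rate.
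\end{remark}

\section{Stability Analysis}

Far from the steady state, $U(c,n)$ may lie outside $[u_-,u_+]$. In that case no admissible feed can hold the concentration constant. We first describe two situations in which the newborn crystals cannot cause this. Write $U^b(t)=U(c(t),n^b(\cdot,t))$. By~\eqref{new}, $|U^b|\le C$.

\begin{lemma}\label{memory}
There exist $\zeta,\eta_0,T_0>0$ such that, for every continuous function $c$ with values in $[0,\rho_0]$ and every $t\ge T_0$, the following holds.
\begin{itemize}
\item[(i)] If $c\le c_s+\zeta$ on $[t-T_0,t]$, then $|U^b(t)-c(t)|\le m/2$.
\item[(ii)] If $|c-r|\le\eta_0$ on $[t-T_0,t]$ for a constant $r\in[r_*,\bar c]$, then $u_-+m\le U^b(t)\le u_+-m$.
\end{itemize}
\end{lemma}

\begin{proof}
In case (i), formulas~\eqref{U} and~\eqref{new} give
$$
|U^b(t)-c(t)|\le Ce^{-vT_0}+C\max_{c'\le c_s+\zeta}\bigl(B(c')+G(\ell,c')\bigr).
$$
By (A1), this is at most $m/2$ for a small $\zeta<\bar c-c_s$ and all large $T_0$. We also take $T_0>\ell/g_1$, where $g_1>0$ is the minimum of $G$ on $[0,\ell]\times[c_s+\zeta/4,\rho_0]$.

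For (ii), let $\eta_0\le\min\{\zeta/4,m/2\}$. Since $[r_*,\bar u]\subset[u_-+2m,u_+-2m]$, it suffices to show that $U^b(t)$ is within distance $m$ of $[r_*,\bar u]$. If $r\le c_s+\zeta/2$, then (i) gives $|U^b(t)-r|\le m$.

If $r>c_s+\zeta/2$, then $G\ge g_1$ during $[t-T_0,t]$. Every characteristic that is in $[0,\ell]$ at time $t$ has therefore entered during this interval. Let $\tau(x')$ be the time at which the characteristic through $(x,t)$ passes $x'$. Then
$$
n^b(x,t)=\beta\bigl(c(\tau(0))\bigr)\exp\Bigl\{v\int_0^x\frac{\psi(x')\,dx'}{G(x',c(\tau(x')))}\Bigr\}.
$$
By uniform continuity, $\sup_x|n^b(x,t)-n_r(x)|\to0$ as $\eta_0\to0$, uniformly in $r$, $t$ and $c(\cdot)$. So $|U^b(t)-U(r,n_r)|\le m$ for small $\eta_0$, and~\eqref{branch} completes the proof.
\end{proof}

We measure the distance from the closed-loop equilibrium by
$$
D(t)=\|n(\cdot,t)-\bar n\|_2+|c(t)-\bar c|+|r(t)-\bar c| .
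$$
The following theorem is the main result of the paper.

\begin{theorem}\label{thm1}
Let (A1)--(A3) and~\eqref{bounds} hold, and let $t_*$ be given by~\eqref{tstar}. There exists $\delta_0>0$ such that, for each $\delta\in(0,\delta_0]$, the following statements hold for all solutions of~\eqref{PB}, \eqref{MB}, \eqref{ctrl} with initial data in $\mathcal X\times[r_*,\bar c]$.
\begin{itemize}
\item[(a)] For every $\omega>0$ there are finite constants $K_0$ and $C$, independent of the solution, such that for all $K\in[K_0,\infty]$,
\begin{equation}\label{decay}
D(t)\le C\,D(0)\,e^{-vt-\omega(t-t_*)_+},\qquad t\ge0 .
\end{equation}
\item[(b)] For $K=\infty$ there is a constant $T$, independent of the solution, such that $D(t)=0$ for all $t\ge t_*+T$. Moreover, $u(t)=\bar u$ for almost all such $t$.
\end{itemize}
\end{theorem}

\begin{proof}
By Lemma~\ref{number}, $\|n(t_*)\|_1\le C$. The closed loop is autonomous, so in Steps 1--4 we take $t_*$ as the new origin of time. In these steps we thus have $\|n_0\|_1\le C$, and the splitting $n=n^o+n^b$ refers to the new origin.

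\medskip
\emph{Step 1: choice of the constants.} Put $f=(v/\varepsilon_*)|U(c,n)-U^b|$. By~\eqref{old}, $\int_t^\infty f\,d\tau\le Ce^{-vt}$. For $t\ge1$, equations~\eqref{U} and~\eqref{ctrl} give
\begin{equation}\label{ydot}
\Bigl|\dot y-\frac v\varepsilon(u-U^b)+\dot r\Bigr|\le f,\qquad |\dot r|\le\max\{\delta,(r-r_*)|y|\}.
\end{equation}
Since $|y|\le\rho_0$, there is $L>0$, independent of $\delta\le1$ and $K$, such that $|\dot y|\le L+f$ for $t\ge1$.

Let $\kappa=vm/2$, and take $\zeta,\eta_0,T_0$ from Lemma~\ref{memory}. Fix $\eta\in(0,1]$ such that
\begin{equation}\label{eta}
(1+4\rho_0)\eta\le\kappa,\qquad 4\eta+(1+4\rho_0)\eta T_0\le\eta_0 .
\end{equation}
Define
$$
h=\min\Bigl\{T_0,\frac\eta{2L}\Bigr\},\qquad p=\frac{h\eta}2,\qquad b=\min\Bigl\{\frac{c_s-r_*}2,\frac\kappa{\rho_0}\Bigr\},
$$
$$
\delta_0=\min\Bigl\{\eta,\frac{b(1-e^{-p})}{4T_0}\Bigr\}.
$$
Given $\delta\le\delta_0$ and $\omega$, take $\lambda,\sigma,K_1$ from Lemma~\ref{local} for the rate $v+\omega$. With $\Delta=u_+-u_-$, put
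$$
\eta_1=\min\Bigl\{\eta,\ b,\ \frac\sigma2,\ \frac\delta{4\rho_0}\Bigr\},\qquad K_0=\max\Bigl\{K_1,\frac\Delta{\eta_1},\frac\delta\sigma\Bigr\}.
$$
Finally, choose $t_0\ge1$, independent of the solution, such that $\int_{t_0}^\infty f\,d\tau\le\eta_1$.

Let $K\ge K_0$, so that $\Delta/K\le\eta_1$. We have $u=u_-$ for $y>\Delta/K$ and $u=u_+$ for $y<-\Delta/K$. Suppose that, on an interval $[t',t]\subset[t_0,\infty)$,
\begin{equation}\label{margin}
|\dot r|\le\kappa,\qquad U^b\ge u_-+m\ \text{ where }y>0,\qquad U^b\le u_+-m\ \text{ where }y<0 .
\end{equation}
Then~\eqref{ydot} gives $\frac d{d\tau}|y|\le-\kappa+f$ wherever $|y|>\Delta/K$. Integrate from the last time at which $|y|\le\Delta/K$, or from $t'$ if there is no such time. The result is
\begin{equation}\label{barrier}
|y(t)|\le\max\bigl\{\Delta/K,\ |y(t')|-\kappa(t-t')\bigr\}+\int_{t'}^tf\,d\tau .
\end{equation}

\medskip
\emph{Step 2: tracking cannot fail persistently.} We show that there is $S$, independent of the solution and of $K$, such that
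\begin{equation}\label{window}
|y|\le2\eta\quad\text{on some interval }[t_1-T_0,t_1]\subset[t_0,t_0+S].
\end{equation}
Suppose that~\eqref{window} fails for the number $S$ specified at the end of this step. Let $[t,t+2T_0]\subset[t_0,t_0+S]$. There is $t'\in[t,t+T_0]$ with $|y(t')|>2\eta$. On $[t',t'+h]$ we then have $|y|\ge2\eta-Lh-\eta_1\ge\eta/2$. Hence $\int_t^{t+2T_0}|y|\,d\tau\ge p$. Since $\dot r\le\delta-|y|(r-r_*)$, it follows that
$$
r(t+2T_0)-r_*\le e^{-p}\bigl(r(t)-r_*\bigr)+2T_0\delta .
$$
Choose an integer $k$ with $\rho_0e^{-kp}\le b/2$, and put $S_1=2kT_0$. Iterating the last inequality $k$ times and using $\delta\le\delta_0$, we get $r-r_*\le b$ on $[t_0+S_1,t_0+S]$. On this interval $|\dot r|\le\kappa$. Moreover, $c>c_s$ implies $y>b\ge\Delta/K$ there, and hence $u=u_-$.

On the same interval, consider the absolutely continuous function
$$
Z=\varepsilon\,(c-c_s)_++(\rho_0-c_s)\mu=\max\{M-c_s,\ (\rho_0-c_s)\mu\}\le\rho_0 .
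$$
Where $c>c_s$, we have $Z=M-c_s$, and~\eqref{M} gives $\dot Z\le v(u_--M)\le-vZ$. Where $c\le c_s$, we have $Z=(\rho_0-c_s)\mu$ and $G=0$, so~\eqref{weak} and $\psi\le-1$ again give $\dot Z\le-vZ$. Therefore
$$
\varepsilon_*\,(c(t)-c_s)_+\le\rho_0e^{-v(t-t_0-S_1)} .
$$
Choose $S_2\ge S_1$ with $\rho_0e^{-v(S_2-S_1)}\le\varepsilon_*\zeta$. Then $c\le c_s+\zeta$ on $[t_0+S_2,t_0+S]$. By Lemma~\ref{memory}(i), $|U^b-c|\le m/2$ on $[t_0+S_2+T_0,t_0+S]$.

If $y>0$, then $c>r_*\ge u_-+2m$. If $y<0$, then $c<\bar c\le\bar u\le u_+-2m$. So~\eqref{margin} holds on the last interval. By~\eqref{barrier},
$$
|y|\le2\eta_1\le2\eta\quad\text{on }[t_0+S_2+T_0+\rho_0/\kappa,\ t_0+S].
$$
The numbers $S_1$ and $S_2$ do not depend on $S$. For $S=S_2+2T_0+\rho_0/\kappa$ we have reached a contradiction, which proves~\eqref{window}.

\medskip
\emph{Step 3: tracking is never lost again.} Let $t\ge t_1$ be such that $|y|\le4\eta$ on $[t_1-T_0,t]$. On this interval $|\dot r|\le(1+4\rho_0)\eta\le\kappa$. By~\eqref{eta}, for each $\tau\in[t_1,t]$ we have $|c-r(\tau)|\le\eta_0$ on $[\tau-T_0,\tau]$. Lemma~\ref{memory}(ii) now gives~\eqref{margin} on $[t_1,t]$, and~\eqref{barrier} yields
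\begin{equation}\label{lock}
|y(t)|\le\max\{\eta_1,\ 2\eta-\kappa(t-t_1)\}+\eta_1\le3\eta .
\end{equation}
By continuity, $|y|$ never reaches $4\eta$ after $t_1$. Thus~\eqref{margin} and~\eqref{lock} hold for all $t\ge t_1$.

For $t\ge t_1+2\eta/\kappa$ we get $|y|\le2\eta_1\le\sigma$ and $(r-r_*)|y|\le\delta/2$. Hence $\dot z\le-\delta/2$ wherever $z>\delta/K$. Putting $T_1=t_0+S+2\eta/\kappa+2\rho_0/\delta$, we conclude that
\begin{equation}\label{capture}
|y|\le\sigma,\qquad z\le\delta/K\le\sigma,\qquad\varepsilon\ge\varepsilon_*\qquad\text{for all }t\ge T_1 .
\end{equation}

\medskip
\emph{Step 4: proof of (b).} Let $K=\infty$, and use the constants for $\omega=1$. By~\eqref{capture}, $r=\bar c$ and $G\ge g_0$ for $t\ge T_1$. After a further time $\ell/g_0$, the original crystals have left $[0,\ell]$, so $f=0$. After a further time $\sigma/\kappa$, inequality~\eqref{barrier} with $\Delta/K=0$ gives $c\equiv\bar c$. After another $\ell/g_0$, every characteristic in $[0,\ell]$ has entered and moved at the concentration $\bar c$. Then $n\equiv\bar n$, and $u=\bar u$ by~\eqref{M}. This proves (b) with $T=T_1+2\ell/g_0+\sigma/\kappa$.

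\medskip
\emph{Step 5: proof of (a).} We return to the original time, in which~\eqref{capture} holds for $t\ge t_*+T_1$. The quantities $\sqrt V$ and $D$ are comparable. Since $\bar M\le\bar u<u_+$, there is $d_0>0$ such that $D(0)\le d_0$ implies $M(0)\le u_+$ and $V(0)<\min\{1,\gamma\}\sigma^2$. For such data, Lemmas~\ref{wp} and~\ref{local} show that $V$ stays below this level and that $D(t)\le CD(0)e^{-(v+\omega)t}$. This implies~\eqref{decay}.

Now let $D(0)>d_0$. For $t\le t_*+T_1$ we have $e^{vt}\le Ce^{\nu t_*}\le C(1+\|n_0\|_2)$. By~\eqref{old} and~\eqref{new},
$$
D(t)\le C\bigl(1+e^{-vt}\|n_0\|_2\bigr)\le Ce^{-vt}\bigl(1+\|n_0\|_2\bigr)\le Ce^{-vt}D(0).
$$
For $t\ge t_*+T_1$, Lemma~\ref{local} gives $D(t)\le CD(t_*+T_1)e^{-(v+\omega)(t-t_*-T_1)}$. Since $T_1$ does not depend on the solution or on $K$, these two bounds prove~\eqref{decay}.
\end{proof}

\section{Sharpness of the Feed Bound and Settling Time}

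We now allow arbitrary controls, including open-loop controls chosen with full knowledge of the initial state. Put $d(t)=\|n(\cdot,t)-\bar n\|_2+|c(t)-\bar c|$ and
$$
\omega_*=v+\frac{v\rho_0(\|\psi\|_\infty-1)}{\rho_0-\bar c}.
$$

\begin{theorem}\label{thm2}
Let (A1)--(A3) hold.
\begin{itemize}
\item[(a)] Let $\omega>\omega_*$ and $C_0>0$. For all sufficiently small $h>0$, no solution of~\eqref{PB}, \eqref{MB} with $u\le\bar u$ and initial state $(\bar n,\bar c-h)$ satisfies $d(t)\le C_0d(0)e^{-\omega t}$ for all $t\ge0$.
\item[(b)] There is a constant $T'$ such that, for every initial state in $\mathcal X$ and every control, $d(t)\le1$ implies $t\ge t_*-T'$.
\end{itemize}
\end{theorem}

\begin{proof}
Statement (b) follows from the lower bound in Lemma~\ref{number}, because $d(t)\le1$ implies $\|n(t)\|_1\le C$.

To prove (a), put $\alpha=\beta'(\bar c)\ge0$ and $g_c=G_c(\cdot,\bar c)\ge0$. For $\lambda\in[v,\omega_*]$, let $q=q_\lambda$ be the Lipschitz solution of
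\begin{equation}\label{adj}
(gq)'+(v\psi+\lambda)q=k_v\bigl(v\rho_0\phi-(\lambda-v)(\rho_0-\bar c)x^3\bigr),\qquad q(\ell)=0 .
\end{equation}
Consider the continuous function
$$
H(\lambda)=\alpha g(0)q_\lambda(0)-\int_0^\ell q_\lambda g_c\bar n'\,dx+(\lambda-v)\bar\varepsilon .
$$
The right-hand side of~\eqref{adj} is nonnegative for $\lambda=v$. By (A2), it is nonpositive for $\lambda=\omega_*$. Integrating backwards from $\ell$, we find $q_v\le0\le q_{\omega_*}$. Since $\bar n'\le0$, this gives $H(v)\le0\le H(\omega_*)$. Fix $\lambda\in[v,\omega_*]$ with $H(\lambda)=0$, and define
$$
Y=M-\bar M+\int_0^\ell qw\,dx .
$$

Substitute $n=\bar n+w$ into~\eqref{weak} and integrate the terms containing $\bar n$ by parts. Using~\eqref{adj} and $H(\lambda)=0$, we obtain, as $d\to0$,
$$
\begin{aligned}
\frac d{dt}\int_0^\ell qw\,dx={}&q(0)G(0,c)\bigl(\beta(c)-\beta(\bar c)\bigr)-\int_0^\ell q(G-g)\bar n'\,dx\\
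&+\int_0^\ell\bigl((Gq)_x+v\psi q\bigr)w\,dx\\
={}&-\lambda\int_0^\ell qw\,dx+vP(w)-(\lambda-v)\bigl(\bar\varepsilon s+(\rho_0-\bar c)\mu(w)\bigr)+o(d).
\end{aligned}
$$
Here $\bar\varepsilon s+(\rho_0-\bar c)\mu(w)=M-\bar M+O(d^2)$. Adding~\eqref{M}, we get
$$
\dot Y=-\lambda Y+v(u-\bar u)+o(d),
$$
where the remainder is uniform with respect to the state and does not involve $u$.

Suppose that $u\le\bar u$ and $d(t)\le C_0he^{-\omega t}$. Then $e^{\lambda t}Y(t)\to0$, because $\lambda<\omega$ and $|Y|\le Cd$. Since $Y(0)=-\bar\varepsilon h$, integration over $[0,\infty)$ gives $0\le-\bar\varepsilon h+o(h)$. This is false for small $h$.
\end{proof}

\section{Conclusions}

Under (A1)--(A3) and for $0\le u_-<c_s$, the nonlinear crystallizer can be globally stabilized at every rate, in the sense of~\eqref{decay}, with a feed in $[u_-,u_+]$ if and only if $u_+>\bar u$ (Theorems~\ref{thm1}(a) and~\ref{thm2}(a)). One concentration measurement and one controller state suffice. The relay law settles by the time $t_*+T$, and no control of any amplitude settles before $t_*-T'$ (Theorems~\ref{thm1}(b) and~\ref{thm2}(b)). Under the hypotheses of~\cite{ZB2021} alone, we obtain the local result of Remark~\ref{rem}.

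The constants $\delta_0$, $K_0$, $C$ and $T$ depend on the model and on the feed range, and we have not tried to optimize them. We do not know whether the condition $u_-<c_s$ can be removed, or whether global stabilization at some slower rate is possible for $u_+=\bar u$. Models with crystal shrinkage below saturation and the preferential crystallization model of~\cite{ZB2021} are not covered here.

\begin{thebibliography}{99}

\bibitem{AN2018} P.~Apkarian and D.~Noll. Structured $H_\infty$-control of infinite-dimensional systems. \emph{Int. J. Robust Nonlinear Control}, 28, 2018. arXiv:1707.02052.

\bibitem{BC2016} G.~Bastin and J.-M.~Coron. \emph{Stability and Boundary Stabilization of 1-D Hyperbolic Systems}. Birkh\"auser, 2016.

\bibitem{B1972} R.~F.~Brammer. Controllability in linear autonomous systems with positive controllers. \emph{SIAM J. Control}, 10:339--353, 1972.

\bibitem{CT2004} J.-M.~Coron and E.~Tr\'elat. Global steady-state controllability of one-dimensional semilinear heat equations. \emph{SIAM J. Control Optim.}, 43:549--569, 2004.

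\bibitem{ECC2001} N.~H.~El-Farra, T.~Y.~Chiu, and P.~D.~Christofides. Analysis and control of particulate processes with input constraints. \emph{AIChE J.}, 47:1849--1865, 2001.

\bibitem{GDK2017} E.~Garone, S.~Di~Cairano, and I.~Kolmanovsky. Reference and command governors for systems with constraints: a survey on theory and applications. \emph{Automatica}, 75:306--328, 2017.

\bibitem{KLKC2025} I.~Karafyllis, E.~Loko, M.~Krsti\'c, and A.~Chaillet. Global stabilization of chemostats with nonzero mortality and substrate dynamics. arXiv:2502.09310, 2025.

\bibitem{K2020} P.~Kergus. Data-driven control of infinite dimensional systems: application to a continuous crystallizer. arXiv:2012.09069, 2020.

\bibitem{LO1987} H.~Logemann and D.~H.~Owens. Robust high-gain feedback control of infinite-dimensional minimum-phase systems. \emph{IMA J. Math. Control Inform.}, 4:195--220, 1987.

\bibitem{PK2014} S.~Palis and A.~Kienle. Discrepancy based control of particulate processes. \emph{J. Process Control}, 24:33--46, 2014.

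\bibitem{RNEB2016} A.~Rachah, D.~Noll, F.~Espitalier, and F.~Baillon. A mathematical model for continuous crystallization. \emph{Math. Methods Appl. Sci.}, 39, 2016.

\bibitem{VR2001} U.~Vollmer and J.~Raisch. $H_\infty$-control of a continuous crystallizer. \emph{Control Eng. Pract.}, 9:837--845, 2001.

\bibitem{ZB2021} A.~Zuyev and P.~Benner. Stabilization of crystallization models governed by hyperbolic systems. In \emph{Stabilization of Distributed Parameter Systems: Design Methods and Applications}. Springer, 2021. arXiv:2006.00616.

\end{thebibliography}

\end{document}
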